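# Short proofs of the depth–width trade-off for interpolation in neural ODEs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Álvarez-López, Hadj Slimane and Zuazua related the width $p$ of a ReLU neural ODE to the number $L$ of switches that suffice for interpolation. Their trade-off reads $L=2\lceil N/p\rceil-1$ for $N$ pairs of points, and $L=O(1+(p\varepsilon^d)^{-1})$ for reaching the uniform measure on $[0,1]^d$ with Wasserstein-1 error $\varepsilon$. We give short proofs of both theorems at full strength. For points, one identity reduces the dynamics to interpolation by a broken line. For measures, we collapse the mass onto finitely many points of an axis and apply a single shear. This replaces a recursive partition into boxes, avoids a gap in the original argument, and gives the exponent $d$ for every target in the cube and every Wasserstein distance of finite order.

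**Keywords:** Neural ODEs, depth, width, simultaneous controllability, shears, Wasserstein distance

## 1. Introduction

A residual network updates its state by adding the output of a layer of neurons. Its continuous-time counterpart of *width* $p$ is the neural ODE

$$\dot{\mathbf x}=\sum_{i=1}^p\mathbf w_i(t)\,\sigma\big(\mathbf a_i(t)\cdot\mathbf x+b_i(t)\big),\qquad t\in(0,T),\tag{1.1}$$

where $\mathbf x,\mathbf w_i,\mathbf a_i\in\mathbb R^d$, $b_i\in\mathbb R$ and $\sigma(z)=\max\{z,0\}$. The control $(\mathbf w_i,\mathbf a_i,b_i)_{i=1}^p$ is piecewise constant with $L$ discontinuities, and $L+1$ is the *depth*.

The flow $\Phi_t$ of (1.1) is bi-Lipschitz. If $\mu_0$ has a compactly supported density, then so does $\mu(t)=\Phi_{t\#}\mu_0$. This density is the solution of the neural transport equation

$$\partial_t\rho+\operatorname{div}_{\mathbf x}\Big(\rho\sum_{i=1}^p\mathbf w_i\,\sigma(\mathbf a_i\cdot\mathbf x+b_i)\Big)=0,\tag{1.2}$$

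see [4, Section 8.1].

Ruiz-Balet and Zuazua [11] controlled finite datasets and measures with one neuron at a time. Álvarez-López, Hadj Slimane and Zuazua [1] then quantified how width can be exchanged for depth, for datasets in their Theorem 1 and for measures in their Theorem 8. Later work treats semi-autonomous fields [3], the joint approximation of maps and measures at width one [6], and the link between point interpolation and approximation of distributions [2]. The autonomous case $L=0$ for general data is a separate problem, studied in [1, Theorem 7] and [9], and we do not revisit it.

Our objective is a short, self-contained proof of the trade-off in both of its forms. The starting observation is that the displacements produced by parallel shears add up exactly. Depth and width then matter only through their product.

### 1.1. Roadmap

Section 2 states the results and identifies the earlier ideas that they use. Section 3 compares the arguments with those of [1] and lists some questions. Section 4 contains the proofs.

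### 1.2. Notation

- Coordinates carry superscripts, $\mathbf e_1,\dots,\mathbf e_d$ is the canonical basis, and $\mathbf a^\perp=\{\mathbf w:\mathbf a\cdot\mathbf w=0\}$.
- $\mathcal P^c_{ac}(\mathbb R^d)$ is the set of absolutely continuous probability measures with compact support. The image of $\mu$ under $F$ is $F_\#\mu$.
- Numbering and comments concerning [1] refer to its arXiv version.

## 2. Main results

### 2.1. Simultaneous control

A *dataset* is a family $\mathcal D=\{(\mathbf x_n,\mathbf y_n)\}_{n=1}^N\subset\mathbb R^d\times\mathbb R^d$ with pairwise distinct inputs $\mathbf x_n$ and pairwise distinct targets $\mathbf y_n$.

**Problem-Definition.** Given $T>0$, find a control that *interpolates* $\mathcal D$, meaning that $\Phi_T(\mathbf x_n)=\mathbf y_n$ for every $n$.

**Theorem 1** ([1, Theorem 1]). *Let $d\ge2$, $N,p\ge1$ and $T>0$. Every dataset of $N$ pairs is interpolated by a piecewise constant control of width $p$ with*

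$$L=2\lceil N/p\rceil-1$$

*discontinuities.*

We draw parallel hyperplanes through the inputs and a second parallel family through the targets. Each point slides along its first hyperplane to reach its second, and then along the second to its target.

The use of two phases of shearing comes from [11, 1], and moving finite sets by shears is classical in complex analysis [10]. Fitting $N$ values with $N$ ReLUs along a generic direction is also standard [13]. The simplification is that each phase has a closed form, independent of $p$.

**Remark 1.** The proof does not need $\sigma$ to vanish on a half-line, as required in [1, Remark 2]. Let $\sigma$ be any locally Lipschitz function that is not a polynomial. By [7], the functions $s\mapsto\sigma(\lambda s+b)$ span a dense subspace of $C(K)$ for every compact $K\subset\mathbb R$. If $K$ has $N$ points, then $N$ of these functions form a basis of $C(K)$. They can replace the ReLUs in (4.3) below, and (4.1) is unaffected. Thus Theorem 1 holds with the same $L$ for all such activations, including $\tanh$.

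One phase suffices when inputs and targets are ordered alike. This is a by-product of our proof for measures.

**Corollary 2.** *Suppose that $(\mathbf a\cdot\mathbf x_n)_n$ and $(\mathbf a\cdot\mathbf y_n)_n$ are both strictly increasing for some unit vector $\mathbf a$. Then Theorem 1 holds with $L=\lceil N/p\rceil-1$. In particular, a constant control of width $N$ interpolates $\mathcal D$.*

This contains [1, Corollary 5], where each pair occupies its own strip. It carries out the extension suggested in the first open question of [1].

### 2.2. Transport control

For $1\le q<\infty$, the Wasserstein distance is

$$W_q(\mu,\nu)=\Big(\inf_\gamma\int|\mathbf x-\mathbf y|^q\,d\gamma(\mathbf x,\mathbf y)\Big)^{1/q},$$

where $\gamma$ ranges over the couplings of $\mu$ and $\nu$.

**Problem-Definition.** Given $\mu_0$, a target $\mu_*$ and $T,\varepsilon>0$, find a control for which the solution of (1.2) starting from $\mu_0$ satisfies $W_q(\mu(T),\mu_*)<\varepsilon$.

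**Theorem 3.** *Let $d,p\ge1$, $1\le q<\infty$ and $T,\varepsilon>0$. Let $\mu_0\in\mathcal P^c_{ac}(\mathbb R^d)$, and let $\mu_*$ be any Borel probability measure on $[0,1]^d$. There is a piecewise constant control of width $p$ such that $W_q(\mu(T),\mu_*)<\varepsilon$, with*

$$L=\lceil 2d/p\rceil+\lceil r^d/p\rceil-1,\qquad r:=3\sqrt d/\varepsilon.\tag{2.1}$$

We approximate $\mu_*$ by point masses and cut $\mu_0$ into parallel slabs carrying the same masses. Each slab is collapsed towards a point of the first axis. One shear then lifts all these points to the atoms.

Concentrating mass and then steering points is an idea of [11], and [8] uses it to approximate functions. Generating a distribution from one scalar variable along a broken line is known for feedforward networks [5, 12]. Here these ideas are realized by a flow with three neurons per atom and $2d-2$ further neurons, at any width.

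**Remark 2.** Theorem 3 implies [1, Theorem 8]. There $\mu_*$ is uniform, $1\le q<d/(d-1)$, and

$$L=\lceil2d/p\rceil+\max_{1\le k\le d}\lceil n_\varepsilon^k/p_k\rceil-1,\qquad n_\varepsilon=\big(d^{1/q}r\big)^{1/(1+d/q-d)},$$

where $p_k\ge1$ and $p_1+\dots+p_d=p$. The exponent defining $n_\varepsilon$ is at least $1$. If $r>1$, then $n_\varepsilon\ge r$, and so $\lceil r^d/p\rceil\le\lceil n_\varepsilon^d/p_d\rceil$. If $r\le1$, the same inequality holds because its left side is $1$. Hence (2.1) never exceeds the count in [1]. Switches can always be added without changing the flow (Section 4.1).

## 3. Discussion

### 3.1. Conclusions

For datasets, the proof in [1] builds an adapted orthonormal frame and splits the points into ordered batches. It then solves for the weights recursively, compensating for the motion caused by earlier batches. The geometry here is the same, but identity (4.1) removes the recursion and the compensation. The weights are the slope changes of a broken line, and the neurons may be assigned to layers in any order.

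For measures, the construction is different. The proof in [1] uses a preliminary compression, a partition by conditional quantiles in all $d$ coordinates, a perturbed target grid, a scalar lemma with three computed cases, and transport estimates box by box. Ours uses the quantiles of one coordinate and one passage to the limit. We keep the scalar statement (Lemma 5) and the placement of its kinks from [1], and prove it with one inequality and time reversal.

The change of construction is also necessary. Every neuron in the proof of [1, Theorem 8] has $\mathbf w$ and $\mathbf a$ along the same coordinate axis. The resulting flow therefore has the form $(\phi_1(x^{(1)}),\dots,\phi_d(x^{(d)}))$ with each $\phi_k$ increasing. Such maps do not suffice when $d\ge2$.

To see this, let $\mu_0$ be uniform on $[0,\frac12]^d\cup[\frac12,1]^d$. Its image gives mass $\frac12$ to each of the orthants $\{\mathbf x\le\mathbf z\}$ and $\{\mathbf x\ge\mathbf z\}$, where $z^{(k)}=\phi_k(\frac12)$. Suppose a sequence of these images converged weakly to the uniform measure. Each $z^{(k)}$ is a median of the $k$-th marginal, so it would tend to $\frac12$. The open set $\{x^{(1)}<\frac13,\ x^{(2)}>\frac23\}$ would eventually have mass zero, although its uniform measure is $\frac19$. This is a contradiction. The statement of [1, Theorem 8] is nevertheless true, by Remark 2.

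### 3.2. Open questions

Our arguments leave two questions unanswered.

**1. The factor two.** Theorem 1 uses $2N$ neurons, while Corollary 2 uses $N$. Do $N/p+O(1)$ switches suffice for every dataset?

**2. The cost of the control.** The number of neurons in Theorem 3 is independent of $\mu_0$, but the proof gives no bound on their weights. How large must the weights be, given bounds on the density and support of $\mu_0$?

## 4. Proofs

### 4.1. Basic dynamics

A *neuron* is a field $\mathbf w\,\sigma(\mathbf a\cdot\mathbf x+b)$, and a *layer* is a sum of at most $p$ neurons. Let $\mathcal F_k$ be the set of compositions of $k$ time-one maps of layers.

Every map in $\mathcal F_k$ equals $\Phi_T$ for a control with at most $k-1$ discontinuities: run each layer for time $T/k$, with each $\mathbf w$ multiplied by $k/T$. The number of discontinuities can be raised at will without changing the field. On a final part of the last time interval, replace $(\mathbf w_1,\mathbf a_1,b_1)$ by $(\mathbf w_1/2,2\mathbf a_1,2b_1)$, or change $b_1$ if $\mathbf w_1=0$. It therefore suffices to bound the number of layers from above.

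**1. Shears add.** Take neurons $\mathbf w_n\sigma(\mathbf a\cdot\mathbf x+b_n)$ with a common $\mathbf a$ and all $\mathbf w_n\in\mathbf a^\perp$. Distribute them among layers in any way. Since $\mathbf a\cdot\mathbf x$ is conserved, each neuron contributes a constant velocity for one unit of time. The resulting map is

$$\mathbf x\longmapsto\mathbf x+\sum_n\mathbf w_n\sigma(\mathbf a\cdot\mathbf x+b_n).\tag{4.1}$$

**2. Contraction.** For $0<\eta<1$, the two neurons

$$(\log\eta)\,\mathbf e_k\,\sigma(x^{(k)}),\qquad-(\log\eta)\,\mathbf e_k\,\sigma(-x^{(k)})\tag{4.2}$$

act on the invariant half-spaces $x^{(k)}>0$ and $x^{(k)}<0$, respectively. Together they multiply $x^{(k)}$ by $\eta$, whether or not they share a layer. This is used only for Theorem 3.

### 4.2. Proof of Theorem 1

We use the following lemma, proved at the end of the subsection.

**Lemma 4.** *Let $d\ge1$. Suppose that $\mathbf a\cdot\mathbf x_n=\mathbf a\cdot\mathbf y_n=:s_n$ for $n=1,\dots,N$, with the $s_n$ pairwise distinct. Then some $F\in\mathcal F_{\lceil N/p\rceil}$ maps every $\mathbf x_n$ to $\mathbf y_n$.*

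Choose linearly independent $\mathbf a,\mathbf a'$ such that the numbers $\mathbf a\cdot\mathbf x_n$ are distinct and the numbers $\mathbf a'\cdot\mathbf y_n$ are distinct. Since $d\ge2$, each choice excludes only finitely many proper subspaces. By independence, there are points $\mathbf z_n$ with

$$\mathbf a\cdot\mathbf z_n=\mathbf a\cdot\mathbf x_n,\qquad\mathbf a'\cdot\mathbf z_n=\mathbf a'\cdot\mathbf y_n.$$

Lemma 4 takes the $\mathbf x_n$ to the $\mathbf z_n$, and then the $\mathbf z_n$ to the $\mathbf y_n$, with $2\lceil N/p\rceil$ layers in total. ∎

*Proof of Lemma 4.* Relabel so that $s_1<\dots<s_N$, and pick $s_0<s_1$. Let $\mathbf f:[s_0,s_N]\to\mathbf a^\perp$ be the broken line with nodes $\mathbf f(s_0)=0$ and $\mathbf f(s_n)=\mathbf y_n-\mathbf x_n$. Write $\mathbf m_n\in\mathbf a^\perp$ for its slope on $[s_{n-1},s_n]$, and set $\mathbf m_0=0$. Then

$$\mathbf f(s)=\sum_{n=1}^N(\mathbf m_n-\mathbf m_{n-1})\,\sigma(s-s_{n-1}).\tag{4.3}$$

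Extend $\mathbf f$ to $\mathbb R$ by this formula. By (4.1), the map $F(\mathbf x)=\mathbf x+\mathbf f(\mathbf a\cdot\mathbf x)$ belongs to $\mathcal F_{\lceil N/p\rceil}$, and $F(\mathbf x_n)=\mathbf y_n$. ∎

### 4.3. Proof of Theorem 3

We need one fact about flows on the line. Its proof is again postponed.

**Lemma 5.** *Let $d=1$, $c_1<\dots<c_M$ and $g_1<\dots<g_M$. There is an increasing map $\psi\in\mathcal F_{\lceil M/p\rceil}$, built from $M$ neurons in total, with $\psi(c_j)=g_j$ for every $j$.*

**1. Atoms.** Set $m=\max\{1,\lfloor\sqrt d/\varepsilon\rfloor\}$, so that $\sqrt d/(2m)<\varepsilon$. Partition $[0,1]^d$ into $m^d$ equal cubes and move the $\mu_*$-mass of each cube to its center. No point moves farther than $\sqrt d/(2m)$. Discard the centers without mass, and perturb the others slightly so that their first coordinates are distinct. This gives

$$\nu=\sum_{n=1}^N\alpha_n\delta_{\mathbf y_n},\qquad\alpha_n>0,\qquad N\le m^d,\qquad W_q(\nu,\mu_*)<\varepsilon,$$

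labelled so that $s_n:=y_n^{(1)}$ is strictly increasing.

**2. Collapse.** The first marginal of $\mu_0$ has compact support and no atoms. Hence there are $c_0<\dots<c_N$ such that $\operatorname{supp}\mu_0\subset\{c_0<x^{(1)}<c_N\}$ and each slab $S_n=\{c_{n-1}<x^{(1)}<c_n\}$ has mass $\alpha_n$. For small $\eta>0$, Lemma 5 gives an increasing map $\psi_\eta$, built from $2N$ neurons, with

$$\psi_\eta(c_{n-1}+\eta)=s_n-\eta,\qquad\psi_\eta(c_n-\eta)=s_n+\eta\qquad(n=1,\dots,N).$$

Let these neurons act on the first coordinate. Put the neurons (4.2), for $k=2,\dots,d$, in the free slots, opening a new layer only when all existing ones are full. The coordinates evolve independently, so we obtain

$$\Psi_\eta(\mathbf x)=\big(\psi_\eta(x^{(1)}),\eta x^{(2)},\dots,\eta x^{(d)}\big),\qquad\Psi_\eta\in\mathcal F_{\lceil(2N+2d-2)/p\rceil}.$$

By monotonicity, $\Psi_\eta\to s_n\mathbf e_1$ pointwise on $S_n$ as $\eta\to0$. These maps are uniformly bounded on $\operatorname{supp}\mu_0$ for small $\eta$, because this compact set then lies in $\{c_0+\eta\le x^{(1)}\le c_N-\eta\}$.

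**3. Lift.** Lemma 4 with $\mathbf a=\mathbf e_1$ gives $F\in\mathcal F_{\lceil N/p\rceil}$ such that $F(s_n\mathbf e_1)=\mathbf y_n$. This map is continuous and independent of $\eta$. Couple $F(\Psi_\eta(\mathbf x))$ with $\mathbf y_n$ for $\mathbf x\in S_n$. By dominated convergence,

$$W_q\big((F\circ\Psi_\eta)_\#\mu_0,\nu\big)^q\le\sum_{n=1}^N\int_{S_n}|F(\Psi_\eta(\mathbf x))-\mathbf y_n|^q\,d\mu_0\longrightarrow0.$$

The triangle inequality gives $W_q((F\circ\Psi_\eta)_\#\mu_0,\mu_*)<\varepsilon$ for small $\eta$.

**4. Count.** We have used $\ell=\lceil(2N+2d-2)/p\rceil+\lceil N/p\rceil$ layers. If $N=1$, then $\ell=\lceil2d/p\rceil+1$. If $N\ge2$, then $m\ge2$, so $3m\le r$. Since $2d+1\le3^d$, we get $3N+2d-2\le3^dN\le r^d$, and therefore

$$\ell\le1+\lceil(3N+2d-2)/p\rceil\le1+\lceil r^d/p\rceil.$$

In both cases $\ell\le\lceil2d/p\rceil+\lceil r^d/p\rceil$, which yields (2.1). ∎

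*Proof of Lemma 5.* We first show that one more neuron matches one more point.

*Claim. Let $v:\mathbb R\to\mathbb R$ be Lipschitz, with time-one map sending $c$ to $g$. Let $c'>c$, $g'>g$ and $\beta=\max\{c,g\}$, and let $\phi_w$ be the time-one map of $v+w\sigma(\cdot-\beta)$. Then $\phi_w=\phi_0$ on $(-\infty,c]$ for every $w\in\mathbb R$, and $\phi_w(c')=g'$ for some $w$.*

Trajectories of a scalar autonomous equation are monotone and do not cross. Those of $v$ that start in $(-\infty,c]$ thus stay in $(-\infty,\beta]$ up to time one. The new neuron vanishes there, which proves the first assertion.

Let $\xi_w$ be the perturbed trajectory starting at $c'$, and let $K$ be a Lipschitz constant of $v$. For $w\ge0$, the comparison principle gives $u:=\xi_w-\xi_0\ge0$. Hence $\dot u\ge-Ku+w\sigma(\xi_0-\beta)$, and

$$u(1)\ge w\,e^{-K}\int_0^1\sigma(\xi_0(t)-\beta)\,dt.$$

The integral is positive, because $\xi_0(0)>c$, $\xi_0(1)>g$, and $\beta$ is one of $c,g$. Thus $\phi_w(c')\to+\infty$ as $w\to+\infty$.

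Reversing time replaces $(v,w)$ by $(-v,-w)$, exchanges $(c,c')$ with $(g,g')$, and preserves $\beta$. The same estimate therefore gives $\phi_w^{-1}(g')\to+\infty$ as $w\to-\infty$. In particular, $\phi_w(c')<g'$ for very negative $w$. Since $w\mapsto\phi_w(c')$ is continuous, the claim follows.

Now start with one empty layer and an auxiliary pair $c_0=g_0<\min\{c_1,g_1\}$. Suppose that the points up to index $j<M$ have been matched with $j$ neurons. If the last layer is full, append an empty one. Apply the claim to the field $v$ of the last layer, with $g=g_j$ and $g'=g_{j+1}$. For $c$ and $c'$, take the positions at which the trajectories of $c_j$ and $c_{j+1}$ enter that layer.

Flows on the line are increasing, so $c'>c$ and all matched points enter in $(-\infty,c]$. The new neuron therefore matches $c_{j+1}$ without disturbing them. After $M$ steps we have used $M$ neurons and $\lceil M/p\rceil$ layers. ∎

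### 4.4. Proof of Corollary 2

An orthogonal change of variables preserves the form of (1.1), so assume $\mathbf a=\mathbf e_1$. Run the induction of Lemma 5 with $c_n=x_n^{(1)}$ and $g_n=y_n^{(1)}$, giving each new neuron a weight $(w,\mathbf w')\in\mathbb R\times\mathbb R^{d-1}$.

All fields depend on $x^{(1)}$ alone. The first coordinates therefore move as before, whatever $\mathbf w'$ is, and the points already matched never activate the new neuron. The other coordinates of the new point receive the additional displacement

$$\mathbf w'\int_0^1\sigma(\xi_w(t)-\beta)\,dt.$$

The integral is positive, since $\xi_w$ runs from $c'$ to $g'$ and $\max\{c',g'\}>\beta$. A suitable $\mathbf w'$ thus matches these coordinates too. The induction ends with $\lceil N/p\rceil$ layers. ∎
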